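# The loss that Muon minimizes in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is usually understood as a preconditioner, which changes the route to a minimizer but leaves the objective alone. We prove that it changes the objective when the batch size is proportional to the width. For matrix-valued regression with isotropic inputs and nonlinear, possibly heavy-tailed labels, we compute the mean update of Muon with momentum, Frobenius normalization and $K$ Newton–Schulz steps. For light-tailed labels there is a sharp transition at $K=\frac12\log_a N$, where $N$ is the width and $a$ is the slope of the Newton–Schulz polynomial at zero. Below it, Muon follows the least-squares gradient. Above it, Muon passes each residual through an explicit nonlinear function, and without momentum it minimizes an explicit norm of the residual that interpolates between $L^1$ and $L^2$. We derive the resulting learning curves on every finite horizon. As a consequence, one-pass Muon on the squared loss recovers the teacher from $O(N^2)$ samples for every polynomial link that is not even. For a Hermite link of odd degree $k$, SGD on the same model and loss needs at least order $N^{(k+3)/2}$ samples.

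## 1. Introduction

Muon [9] uses Newton–Schulz (NS) iterations to replace the momentum buffer of a weight matrix by an approximately orthogonal matrix. A basic question is what this nonlinear step can achieve that stochastic gradient descent (SGD) cannot.

Wang, Paquette and Agarwala [18] introduced a regression model for this question whose per-sample gradients have rank one, as in a dense layer. They observed that higher moments of the residuals enter the gradient spectrum when the batch size is comparable to the width. They also found that one NS step degenerates to normalized SGD, and conjectured that the degeneracy is widespread. The closest subsequent work is by Paquette et al. [15]. They prove deterministic dynamics in this model with momentum and anisotropic inputs, for noiseless linear labels, a fixed ridge and a restricted horizon, and they find no speedup on isotropic data. Under additive isotropic Gaussian gradient noise, the mean update at low signal is a rescaled gradient step [4, 19]. The advantages of Muon have accordingly been sought in anisotropy [3, 15].

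We keep the inputs isotropic and let the labels be general. The effects of all the residual moments seen in [18] then combine into one function applied to each sample. For $N\times N$ weights, batch size $B\le N$ and no momentum, Muon trained on the squared loss $\mathbb E z^2$ of the residual $z$ performs gradient descent on

$$\mathbb E|z|-\frac{B}{2N}\,\mathbb E\frac{|z||z'|}{|z|+|z'|},\tag{1}$$

where $z'$ is an independent copy of $z$. We find the mean update for all aspect ratios, batch ratios and momenta, and the number of NS steps at which this behavior appears. We then show that it separates Muon from SGD by an arbitrarily large power of $N$.

The separation concerns the information exponent [2], which controls one-pass SGD and correlational query algorithms [5]. Label transformations are known to bypass it. They can come from reusing data [1, 6, 11] or from choosing another loss [10], and a convex loss can recover an index direction under a misspecified link [12]. Here the optimizer produces the transformation, although it uses each sample once and sees only averaged squared-loss gradients. Worst-case bounds for Muon under heavy tails [8] concern the original objective and do not identify this effect.

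Section 2 gives the model and Section 3 the algorithms. Section 4 states the results and Section 5 discusses their scope. All proofs are in Appendices A–C.

## 2. Preliminaries

The parameter is $W\in\mathbb R^{n\times m}$, and $N:=\sqrt{nm}$. After transposing if necessary, $m\le n$. We let $N\to\infty$ with the ratios

$$\gamma_1:=B/n\ \le\ \gamma_2:=B/m$$

fixed. A sample consists of independent vectors $x_{\rm out}\sim N(0,\mathrm{Id}_n)$ and $x_{\rm in}\sim N(0,\mathrm{Id}_m)$, and a label $y$. With $X:=x_{\rm out}x_{\rm in}^\top$, the label and residual are

$$y=g(\langle W^\star,X\rangle)+\epsilon,\qquad z_W=\langle W,X\rangle-y.$$

The training loss is $\frac12z_W^2$, with gradient $z_WX$. The model of [18] has $g(v)=v$ and $\epsilon=0$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and make three assumptions.

- The link $g$ is $C^1$, with polynomially bounded derivative.
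- The noise $\epsilon$ is independent of the inputs, has a density with finite Fisher information, and satisfies $\mathbb E|\epsilon|^\alpha<\infty$ for some $\alpha\in(0,2]$. Gaussian, Student and Cauchy noise qualify.
- The teacher satisfies $\|W^\star\|_{\rm F}=1$ and $\|W^\star\|_{\rm op}\to0$, as a normalized Gaussian matrix does.

We describe an iterate by

$$\rho=\langle W,W^\star\rangle,\qquad r=\|W-\rho W^\star\|_{\rm F},\qquad \delta(W)=\|W\|_{\rm op}+\|W^\star\|_{\rm op}.$$

The initialization is deterministic, $(\rho_0,r_0)$ converges, and $\delta(W_0)\to0$.

## 3. Optimization Algorithms

### 3.1. Stochastic gradient descent

Step $t$ draws a fresh batch and forms

$$G_t=\frac1B\sum_{i=1}^Bz^{(t,i)}_{W_t}X^{(t,i)},\qquad M_t=\mu M_{t-1}+G_t,$$

with $M_{-1}=0$ and $\mu\in[0,1)$. SGD sets $W_{t+1}=W_t-\eta_tM_t$. We write $\mathscr F_t$ for the history before batch $t$ is drawn.

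### 3.2. Muon

Let $P$ be one of the convergent NS polynomials $(3x-x^3)/2$ and $(15x-10x^3+3x^5)/8$, and put $a=P'(0)$. Let $O(M)$ be the matrix obtained by applying the $K$-fold iterate $P^{\circ K}$ to the singular values of $M/\|M\|_{\rm F}$. Muon sets

$$W_{t+1}=W_t-\frac\eta N O_t,\qquad O_t=O(M_t).$$

Fix any $b>0$. We call the iteration

- *deep* if $(1/\alpha+b)\log_aN\le K\le\log^2N$;
- *shallow* if $K\le(1/2-b)\log_aN$.

For noise of finite variance, we can take $\alpha=2$, and the two ranges meet at $\frac12\log_aN$.

## 4. Main results

The constants $C,c,\delta_0>0$ may depend on the fixed parameters of the model and on a bound $R_0$ for $\|W\|_{\rm F}$. They do not depend on $N$, which is assumed large.

**Definition 1 (Influence function)** For a real random variable $z$ with $\mathbb E|z|^\alpha<\infty$, set

$$\theta(s)=\sum_{j\ge0}\mathbb E\frac{\mu^{2j}z^2}{s^2+\mu^{2j}z^2},\qquad \kappa(s)=\sqrt{(1-\gamma_1\theta(s))_+(1-\gamma_2\theta(s))_+},$$

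$$\psi(x)=\frac4\pi\int_0^\infty\frac{x\,s^2\kappa(s)}{(s^2+x^2)^2}\,ds,\qquad \Psi_z(x)=\sum_{j\ge0}\psi(\mu^jx).\tag{2}$$

When $\mu=0$, only the terms $j=0$ are present.

A change of variables gives $\psi(x)=\operatorname{sign}(x)\frac4\pi\int_0^\infty w^2(1+w^2)^{-2}\kappa(|x|w)\,dw$. Thus $\psi$ is odd and bounded by one, and it is strictly increasing unless $z\equiv0$. It resembles Huber's influence function [7], with a scale set by the current residuals.

**Theorem 2 (Mean Muon update)** *Fix $W$ with $\|W\|_{\rm F}\le R_0$ and $\delta(W)\le\delta_0$, and put $z=z_W$. Let $M=\sum_{j\ge0}\mu^jG^{(j)}$, where the $G^{(j)}$ are independent batch gradients at $W$.*

*(i) If the iteration is deep, then*

$$\Big\|\mathbb E\,O(M)-\frac BN\,\mathbb E[\Psi_z(z)X]\Big\|_{\rm F}\le C\delta(W)+N^{-c}.$$

*(ii) If the iteration is shallow and $\epsilon$ has all moments, then*

$$\Big\|\frac{\sqrt B}{a^K}\,\mathbb E\,O(M)-\frac BN\sqrt{\frac{1+\mu}{1-\mu}}\;\frac{\mathbb E[zX]}{\|z\|_2}\Big\|_{\rm F}\le N^{-c}.$$

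Part (ii) extends the degeneracy of [18] to nonlinear noisy labels and logarithmic depth. Part (i) shows that slightly more depth removes it, with the normalization unchanged. The next result identifies the objective that takes the place of least squares.

**Theorem 3 (The objective of Muon)** *Let $\mu=0$, and define*

$$|||z|||:=\frac2\pi\int_0^\infty H\Big(\mathbb E\frac{z^2}{s^2+z^2}\Big)ds,\qquad H(x):=\int_0^x\sqrt{(1-\gamma_1w)_+(1-\gamma_2w)_+}\,dw.$$

*(i) This is a norm on $L^1$, equivalent to $\|\cdot\|_1$. If $\alpha\ge1$, then*

$$\nabla_W|||z_W|||=\mathbb E[\Psi_{z_W}(z_W)X].$$

*(ii) Let $\gamma_1=\gamma_2=\gamma$. For $\gamma\le1$, the norm equals (1), and so tends to $\|z\|_1$ as $\gamma\to0$. As $\gamma\to\infty$, $\sqrt\gamma\,|||z|||\to\frac8{3\pi}\|z\|_2$.*

**Remark 4** For linear labels, the residual is asymptotically a Gaussian linear function of $X$ plus independent noise. Gaussian integration by parts then makes the drift parallel to $W-W^\star$, whatever $\Psi$ is. This is why the change of loss is invisible in the settings of [15, 18].

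To describe training, let $\xi_1,\xi_2$ be independent standard Gaussians, and set

$$z(\rho,r)=\rho\xi_1+r\xi_2-g(\xi_1)-\epsilon,\qquad \mathscr D_k(\rho,r)=\mathbb E[\Psi_z(z)\xi_k]\quad\text{at }z=z(\rho,r).$$

For a constant $\mathscr V\ge0$, consider

$$\frac{d\rho}{d\tau}=-\mathscr D_1(\rho,r),\qquad\frac{d(r^2)}{d\tau}=-2r\mathscr D_2(\rho,r)+\eta\mathscr V,\qquad r\ge0,\tag{3}$$

started from $\lim(\rho_0,r_0)$. This system has a unique solution, which is bounded for all time (Lemma 12).

**Theorem 5 (Learning curves)** *Let the iteration be deep. Put $\tau_t=\eta tB/N^2$, fix any $T>0$, and let*

$$\mathrm{err}=\max_{\tau_t\le T}\big(|\rho_t-\rho(\tau_t)|+|r_t-r(\tau_t)|\big).$$

*(i) For $\mu=0$, take $\mathscr V=\min(1,1/\gamma_2)$. Then $\mathrm{err}\to0$ in probability for every $\eta>0$.*

*(ii) For any $\mu\in[0,1)$, take $\mathscr V=0$. Then $\lim_{\eta\to0}\limsup_{N}\mathbb P(\mathrm{err}>\nu)=0$ for every $\nu>0$.*

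For $\mu=0$ and $\alpha\ge1$, Theorem 3 makes (3) the gradient flow of the coercive convex function $|||z(\rho,r)|||-\frac12\eta\mathscr V\log r$. The flow therefore converges to a minimizer of that function. Lowering the learning rate removes the logarithmic term, but it does not restore the squared loss.

This change of objective can decide whether the teacher is learned at all.

**Theorem 6 (Muon is not limited by the information exponent)** *Let $g$ be any polynomial that is not even. Let $\epsilon$ be symmetric with all moments, and let the iteration be deep. There is $\gamma_0<\infty$, depending only on $g$ and the law of $\epsilon$, such that the following holds whenever $\gamma_2/(1-\mu^2)\ge\gamma_0$.*

*For every $\nu>0$, there are $\eta>0$ and $C_\nu<\infty$ such that, after $t=\lfloor C_\nu N^2/B\rfloor$ steps and for all large $N$,*

$$\mathbb P\left(\frac{|\langle W_t,W^\star\rangle|}{\|W_t\|_{\rm F}}\ge1-\nu\right)\ge1-\nu.$$

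The sample count $O(N^2)$ is proportional to the number of parameters. Any batch ratio is allowed if the momentum is large enough.

For comparison, a *correlational query* submits a function $\phi(x_{\rm out},x_{\rm in})$ with $\|\phi\|_2\le1$ and receives $\mathbb E[y\phi]$ up to a given tolerance. The population squared-loss gradient of any architecture depends on the labels only through such expectations.

**Theorem 7 (Lower bounds for SGD and correlational queries)** *Let $n=m=N$, let $g=\mathrm{He}_k$ with $k\ge3$ odd, let $\epsilon\sim N(0,1)$, and let $\sqrt N\,W^\star$ be orthogonal.*

*(i) SGD from $W_0=0$, with any batch size, any momentum and any deterministic step sizes, satisfies*

$$\mathbb E\langle W_t,W^\star\rangle^2\le C_k\Big(\frac1{N^2}+\frac{tB}{N^{(k+3)/2}}\Big)\mathbb E\|W_t\|_{\rm F}^2.$$

*(ii) Suppose a deterministic algorithm uses correlational queries of tolerance $C_kN^{-k/4}$ and attains absolute cosine similarity $1/2$ for every such teacher. Then it needs $e^{cN}$ queries.*

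Theorem 6 applies to all these instances. With the same data, model and loss, Muon needs $O(N^2)$ samples, while the signal fraction of SGD vanishes as long as $tB=o(N^{(k+3)/2})$.

## 5. Discussion

When the batch size is proportional to the width, one sample contributes a rank-one matrix whose size is comparable to the typical singular value of the whole gradient. Orthogonalization therefore responds nonlinearly to each residual, even after averaging. Batch size, momentum and NS depth together determine which estimator is computed.

The same mechanism gives robustness. For $g(v)=v$ and $\mathscr V=0$, the distance $d=|(\rho-1,r)|$ obeys $d'=-\mathbb E[\Psi_z(z)\xi_1]$ with $z=d\xi_1-\epsilon$. This is negative for $d>0$. By Theorem 5, Muon reaches any fixed accuracy in $O(N^2)$ samples even under Cauchy noise, where the squared risk is infinite.

Our results assume isotropic Gaussian inputs, smooth label noise and a teacher of diverging stable rank. They cover convergent NS polynomials, and do not cover the tuned coefficients of [9]. With momentum, we bound the variance term in (3) without computing it. The constants in Theorem 6 depend on the link and may be large. Theorem 7 compares optimizers given the squared loss, and does not restrict SGD on a loss chosen for the link. It remains to determine how the change of loss interacts with the anisotropic preconditioning of [15].

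## Appendix A. The mean Muon update

The update has Frobenius norm of order $\sqrt N$, and we need its mean up to $o(1)$. We first compute the mean of a smoothed update by leave-one-out resolvent identities, a method used in [13], combined with a resolvent integral as in [15]. A symmetry argument then removes the smoothing and the dependence created by momentum.

Muon is scale invariant, so in Appendices A and B we normalize batch gradients by $1/N$ in place of $1/B$. Put $\ell=\log N$. Let $L=1$ if $\mu=0$ and $L=\lceil\ell^3\rceil$ otherwise. A *window* consists of $L$ consecutive batches, hence $S=BL$ samples. For $\mathbf c\in\mathbb R^S$, write $M[\mathbf c]=N^{-1}\sum_ic_iX_i$. Then

$$\|M[\mathbf c]\|_{\rm op}\le\Omega|\mathbf c|_\infty,\qquad\|M[\mathbf c]\|_{\rm F}\le\Omega|\mathbf c|_2,\tag{4}$$

where $N\Omega$ is the product of the operator norms of the two Gaussian data matrices. We have $\Omega\le CL$ with probability $1-e^{-cN}$, and $\|\Omega\|_k\le C_kL$. Finally, put $F(W)=\mathbb E[\Psi_{z_W}(z_W)X]$.

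### A.1. Elementary estimates

On $[0,1]$,

$$\frac{a^Kx}{1+a^Kx}\le P^{\circ K}(x)\le\min(1,a^Kx).\tag{5}$$

The upper bound follows from $P(x)\le\min(1,ax)$. For the lower bound, iterate $P(x)/(1-P(x))\ge ax/(1-x)$. After clearing denominators, this inequality reads $3x+x^2\ge0$ for the cubic and $105x+25x^2-45x^3-21x^4\ge0$ for the quintic.

The function $\kappa$ is continuous and nondecreasing, with limit one. Hence for each $\lambda>0$, the equation $s\kappa(s)=\lambda$ has a unique solution $s(\lambda)\ge\lambda$. Writing $x/(s^2+x^2)=\int_s^\infty2xw(w^2+x^2)^{-2}dw$ and applying Fubini's theorem gives

$$\psi(x)=\frac2\pi\int_0^\infty\frac{x}{s(\lambda)^2+x^2}\,d\lambda.\tag{6}$$

**Lemma 8 (Residual estimates)** *Let $\|W\|_{\rm F}\le R_0$ and $z=z_W$.*

*(a) We have $\mathbb E\frac{z^2}{s^2+z^2}\le Cs^{-\alpha}$ and $\mathbb E\frac{s^2}{s^2+z^2}\le Cs$. If $\mu>0$ or $\gamma_2>1$, then $s(\lambda)\ge s_0$ for a constant $s_0>0$. In all cases, $|\Psi_z(x)|\le C\log(2+|x|)$.*

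*(b) With $x=(x_{\rm out},x_{\rm in})$ and any $f(z)\in L^2$,*

$$\|\mathbb E f(z)X\|_{\rm F}\le\|f(z)\|_2,\qquad\|\mathbb E f(z)(xx^\top-\mathrm{Id})\|_{\rm op}\le C\delta(W)\|f(z)\|_2.$$

*The second bound applies in particular to the block $\mathbb Ef(z)X$.*

**Proof** (a) We have $\mathbb E|z|^\alpha\le C$. Finite Fisher information bounds the density of $\epsilon$, and hence that of $z$. These facts give the two inequalities.

By the second inequality, each term of $\theta(s)$ tends to one as $s\to0$, uniformly in $W$. So $\kappa$ vanishes on some $(0,s_0]$ if $\mu>0$ or $\gamma_2>1$. In that case (2) gives $|\psi(x)|\le\min(1,C|x|)$, which we sum over $j$. For $\mu=0$, we have $|\Psi_z|\le1$.

(b) The first bound is Bessel's inequality, since the entries of $X$ are orthonormal. For the second, we may assume that $f$ is bounded. Let $\chi(x)=\langle W,X\rangle-g(\langle W^\star,X\rangle)$ and $\bar f(x)=\mathbb E_\epsilon f(\chi(x)-\epsilon)$. Differentiating the noise density gives, for a unit vector $e$,

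$$|\partial_e\bar f|\le C(\mathbb E_\epsilon f^2)^{1/2}|\partial_e\chi|.$$

The derivative $\partial_e\langle W,X\rangle$ is Gaussian with standard deviation at most $\|W\|_{\rm op}$, and likewise for $W^\star$. Thus $\|\partial_e\chi\|_4\le C\delta(W)$. Now apply Hölder's inequality to the identity $\mathbb E[\bar f\,((e^\top x)^2-1)]=\mathbb E[(e^\top x)\partial_e\bar f]$. ■

### A.2. The smoothed update

Evaluate all residuals in a window at one fixed $W$. Put $\zeta_i=\mu^{j(i)}z_i$, where $j(i)\in\{0,\dots,L-1\}$ is the age of sample $i$, and let $\bar M=M[\zeta]$.

If $\mu=0$, let $\Pi$ project onto the orthogonal complement of the vectors $x_{\rm in}^{(i)}$. Otherwise let $\Pi=0$. For $0<u<1$, define

$$\Phi_u(M)=\frac2\pi\int_u^{1/u}M(\lambda^2+M^\top M)^{-1}d\lambda,$$

$$Q_u(M)=\big[u^2(u^2+M^\top M)^{-1}-\Pi\big]+\big[\mathrm{Id}-(\mathrm{Id}+u^2M^\top M)^{-1}\big].$$

Both brackets are positive semidefinite when $M\Pi=0$. They measure the very small and the very large singular values, respectively.

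**Proposition 9** *Let $\beta>0$ be a sufficiently small constant. For $\|W\|_{\rm F}\le R_0$, $\delta(W)\le\delta_0$ and $N^{-\beta}\le u<1$,*

$$\Big\|\mathbb E\Phi_u(\bar M)-\frac BNF(W)\Big\|_{\rm F}\le C(\delta(W)+u^c),\qquad\|\mathbb EQ_u(\bar M)\|_{\rm op}\le Cu^c.$$

**Proof** Fix $\lambda\in[N^{-\beta},N^\beta]$, and write $s=s(\lambda)$ and $\delta=\delta(W)$. We write $Y=\mathcal O(x)$ if each fixed moment norm of $Y$ is eventually at most $N^{C\beta}x$, with $C$ independent of $\beta$.

*Step 1: removing one sample.* Let

$$U_i=\begin{pmatrix}x^{(i)}_{\rm out}/\sqrt n&0\\0&x^{(i)}_{\rm in}/\sqrt m\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad R=\Big(\lambda+\sum_i\zeta_iU_iJU_i^\top\Big)^{-1}.$$

Then $\|R\|_{\rm op}\le1/\lambda$, and the blocks of $R$ are

$$R_{11}=\lambda(\lambda^2+\bar M\bar M^\top)^{-1},\qquad R_{22}=\lambda(\lambda^2+\bar M^\top\bar M)^{-1},$$

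$$R_{12}=-R_{21}^\top=-\bar M(\lambda^2+\bar M^\top\bar M)^{-1}.$$

Let $R^{(i)}$ omit sample $i$. Put $\Gamma_i=U_i^\top R^{(i)}U_i$ and $T_i=((\zeta_iJ)^{-1}+\Gamma_i)^{-1}$, with $T_i=0$ if $\zeta_i=0$. The Woodbury identity gives

$$R-R^{(i)}=-R^{(i)}U_iT_iU_i^\top R^{(i)},\qquad\lambda R+\sum_iU_iT_iU_i^\top R^{(i)}=\mathrm{Id}.\tag{7}$$

The symmetric part of $T_i^{-1}$ is the diagonal of $\Gamma_i$. Hence $\|T_i\|_{\rm op}\le1/\min_k(\Gamma_i)_{kk}$, whatever the value of $\zeta_i$.

To bound this quantity, let $\zeta^*$ be the $\lfloor m/2\rfloor$-th largest of the $|\zeta_l|$. A union bound gives $\mathbb P(\zeta^*>x)\le(CLx^{-\alpha})^{\lfloor m/2\rfloor}$, so $\zeta^*=\mathcal O(1)$. By (4), all but $m/2$ singular values of the matrix without sample $i$ are at most $\Omega\zeta^*$. So half the eigenvalues of each diagonal block of $R^{(i)}$ are at least $\lambda/(\lambda^2+(\Omega\zeta^*)^2)$. The top half of each eigenbasis is independent of $U_i$, and inverse chi-square moments give $T_i=\mathcal O(1)$.

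The same singular value bound shows that

$$p:=n^{-1}\mathbb E\operatorname{Tr}R_{11},\qquad q:=m^{-1}\mathbb E\operatorname{Tr}R_{22}$$

lie in $[N^{-C\beta},1/\lambda]$.

For $Y$ independent of $U_i$, Gaussian quadratic form estimates give, conditionally on $Y$ and in every moment norm,

$$U_i^\top YU_i=\operatorname{diag}\big(n^{-1}\operatorname{Tr}Y_{11},\,m^{-1}\operatorname{Tr}Y_{22}\big)+O(\|Y\|_{\rm F}/N).\tag{8}$$

Since $R-R^{(i)}$ has rank at most two, the block traces of $R$ have bounded differences $C/\lambda$. By McDiarmid's inequality and (8), $\Gamma_i=\operatorname{diag}(p,q)+\mathcal O(N^{-1/2})$. Therefore

$$T_i=\bar T_i+\mathcal O(N^{-1/2}),\qquad\bar T_i=\frac1{1+pq\zeta_i^2}\begin{pmatrix}q\zeta_i^2&\zeta_i\\-\zeta_i&p\zeta_i^2\end{pmatrix}.\tag{9}$$

*Step 2: the scalar equations.* Put $\hat s=(pq)^{-1/2}$. Expected block traces in (7) give

$$\lambda p=1-\gamma_1\theta(\hat s)+\mathcal O(N^{-1/2}),\qquad\lambda q=1-\gamma_2\theta(\hat s)+\mathcal O(N^{-1/2}).\tag{10}$$

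Here and below, ages $j\ge L$ contribute less than any power of $1/N$. Both left sides are at least $N^{-C\beta}$, so multiplying the equations yields $\hat s\kappa(\hat s)=\lambda(1+\mathcal O(N^{-1/2}))$. Since $\kappa$ is nondecreasing, $\hat s=s(1+\mathcal O(N^{-1/2}))$. We may thus replace $\hat s$ by $s$ in (10). Steps 1 and 2 use only the Gaussian inputs, independence across samples and the moment bound on $z$.

*Step 3: the matrix equation.* Let $\Sigma=\sum_i\mathbb E[U_i\bar T_iU_i^\top]$. By (7), $(\lambda+\Sigma)\mathbb ER=\mathrm{Id}+\mathcal E$, where

$$\mathcal E=\sum_i\mathbb E[U_i(\bar T_i-T_i)U_i^\top R^{(i)}]+\sum_i\mathbb E[U_i\bar T_iU_i^\top]\,\mathbb E[R-R^{(i)}].$$

Take a deterministic $D$ with $\|D\|_{\rm F}=1$. By (7) and (8),

$$\langle D,R-R^{(i)}\rangle=-\operatorname{Tr}\big(T_iU_i^\top R^{(i)}D^\top R^{(i)}U_i\big)=\mathcal O(N^{-1/2}).$$

Since $\|\mathbb E[U_i\bar T_iU_i^\top]\|_{\rm op}=\mathcal O(1/N)$, the second sum in $\mathcal E$ has Frobenius norm $\mathcal O(N^{-1/2})$. The same display and the Efron–Stein inequality give $\operatorname{Var}\langle D,R\rangle=\mathcal O(1)$.

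The first sum, tested against $D$, is $\sum_i\mathbb E\operatorname{Tr}[(\bar T_i-T_i)U_i^\top R^{(i)}D^\top U_i]$. We apply (8) to $R^{(i)}D^\top$ in two cases.

- If $D$ has rank one, both block traces are at most $1/\lambda$ in absolute value.
- If $D$ is supported in the $(1,2)$ block, they are $\langle D,R^{(i)}\rangle$ and $0$. The first has $L^2$ norm at most $\|\mathbb ER_{12}\|_{\rm F}+\mathcal O(1)$.

By (9) and Cauchy–Schwarz,

$$\|\mathcal E\|_{\rm op}=\mathcal O(N^{-1/2}),\qquad\|\mathcal E_{12}\|_{\rm F}=\mathcal O(N^{-1/2})(1+\|\mathbb ER_{12}\|_{\rm F}).\tag{11}$$

*Step 4: solving the equation.* Put

$$f_i=\frac{\zeta_i^2}{s^2+\zeta_i^2},\qquad h_i=\frac{s\zeta_i}{s^2+\zeta_i^2},\qquad\omega=\frac1N\sum_i\min(\mathbb Ef_i,1-\mathbb Ef_i)^{1/2}.$$

Lemma 8(a) gives $\omega\le C\min(1,s^{-\alpha/2})$. Let $\Lambda=\operatorname{diag}(\sqrt p\,\mathrm{Id}_n,\sqrt q\,\mathrm{Id}_m)$, and write $\Lambda(\lambda+\Sigma)\Lambda=\mathrm{Id}+Y$. By (9) and (10),

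$$Y_{11}=\frac1n\sum_i\mathbb E\big[f_i\,(x^{(i)}_{\rm out}x_{\rm out}^{(i)\top}-\mathrm{Id})\big],\qquad Y_{12}=-Y_{21}^\top=\frac1N\sum_i\mathbb E[h_iX_i],$$

and similarly for $Y_{22}$. These hold up to $\mathcal O(N^{-1/2})$, in operator norm for the diagonal blocks and in Frobenius norm for $Y_{12}$.

We may replace $f_i$ by $f_i-1$ in the diagonal blocks, and $h_i^2=f_i(1-f_i)$. So Lemma 8(b) gives $\|Y\|_{\rm op}\le C\delta\omega+\mathcal O(N^{-1/2})$, which is at most $1/2$ for small $\delta_0$.

The matrix $\tilde R=\Lambda^{-1}(\mathbb ER)\Lambda^{-1}$ solves $(\mathrm{Id}+Y)\tilde R=\mathrm{Id}+\Lambda\mathcal E\Lambda^{-1}$. Hence

$$\|\tilde R-\mathrm{Id}\|_{\rm op}\le C\delta\omega+\mathcal O(N^{-1/2}).\tag{12}$$

The $(1,2)$ block of the equation is

$$(\mathrm{Id}+Y_{11})\tilde R_{12}=-Y_{12}\tilde R_{22}+\sqrt{p/q}\,\mathcal E_{12}.$$

Use (11) and absorb the term containing $\|\tilde R_{12}\|_{\rm F}$ into the left side. This gives $\|\tilde R_{12}+Y_{12}\|_{\rm F}\le C\delta\|Y_{12}\|_{\rm F}+\mathcal O(N^{-1/2})$. Since $\tilde R_{12}=\hat s\,\mathbb ER_{12}$, we obtain

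$$\Big\|\mathbb ER_{12}+\frac BN\sum_{j\ge0}\mathbb E\frac{\mu^jzX}{s^2+\mu^{2j}z^2}\Big\|_{\rm F}\le C\delta\varpi(\lambda)+\mathcal O(N^{-1/2}),\tag{13}$$

where $\varpi(\lambda)=\sum_j\|\mu^jz/(s^2+\mu^{2j}z^2)\|_2$.

By Lemma 8(a), $\varpi(\lambda)\le C\min(\lambda^{-1/2},\lambda^{-1-\alpha/2})$. This integrable function also bounds the Frobenius norm of the sum in (13). Integrating (13) over $[u,1/u]$ and using (6) proves the first claim.

*Step 5: the ends of the spectrum.* We may assume that $u$ is small. Recall that $\lambda\mathbb ER_{22}=\lambda q\tilde R_{22}$. At $\lambda=1/u$, (10) and (12) give $\|\mathrm{Id}-\lambda\mathbb ER_{22}\|_{\rm op}\le Cu^{\alpha/2}$. This bounds the second bracket of $\mathbb EQ_u$.

For the first bracket, take $\lambda=u$. If $s\ge\sqrt u$, then $1-\gamma_2\theta(s)\le\kappa(s)=u/s\le\sqrt u$, so $\|u\mathbb ER_{22}\|_{\rm op}\le C\sqrt u$.

If $s<\sqrt u$, then Lemma 8(a) forces $\mu=0$ and $\gamma_2\le1$, and gives $1-\theta(s)\le C\sqrt u$ and $\omega\le Cu^{1/4}$. Thus $u\mathbb ER_{22}$ is within $Cu^{1/4}$ of $(1-\gamma_2)\mathrm{Id}=\mathbb E\Pi$. ■

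### A.3. A symmetry bound

A *spectral map* applies a scalar function vanishing at zero to the singular values. If that function is Lipschitz, the map is Lipschitz in Frobenius norm with the same constant, as one sees from the symmetric dilation.

The residuals are only $S$ numbers, so they cannot align an update closely with a fixed matrix. The next lemma makes this precise, in the spirit of the selection bias bounds of [16].

**Lemma 10** *Let $\Phi,\Phi'$ be deterministic spectral maps whose scalar functions are bounded by $N$ and $e^{\ell^3}$-Lipschitz. Let $\mathbf c,\mathbf c'$ be random vectors, with arbitrary dependence on the window. Suppose their entries are bounded by $e^{\ell^3}$ with probability $1-O(N^{-10})$. Then $A=\Phi(M[\mathbf c])-\Phi'(M[\mathbf c'])$ satisfies*

$$\|\mathbb EA\|_{\rm F}\le\ell^C\|\mathbb EA^\top A\|_{\rm op}^{1/2}+N^{-1}.$$

*If $\Phi'=0$ and the function of $\Phi$ is bounded by one, then $\mathbb E\langle D,A\rangle^2\le\ell^C\|D\|_{\rm F}^2$ for every deterministic $D$.*

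**Proof** Round $(\mathbf c,\mathbf c')$ to a grid $I$ of mesh $e^{-2\ell^3}$ in the stated cube, sending points outside the cube to zero. This changes $A$ by $O(N^{-3})$ in root mean square Frobenius norm, and $\log|I|\le CN\ell^6$. So we may assume $A=A_\iota$ for a random $\iota\in I$.

Fix $\iota$ and $D$. Rotating every $x_{\rm out}^{(i)}$ by $V\in SO(n)$ preserves the law of the inputs and sends $A_\iota$ to $VA_\iota$. It leaves $\|A_\iota D^\top\|_{\rm F}$ unchanged.

For Haar $V$ and fixed $Z$, the variable $\operatorname{Tr}(VZ)$ is centered and sub-Gaussian with variance proxy $C\|Z\|_{\rm F}^2/n$ [14, Chapter 5]. Hence $Y_\iota=\langle D,A_\iota\rangle/\|A_\iota D^\top\|_{\rm F}$, with $0/0=0$, is sub-Gaussian with proxy $C/n$. It follows that

$$\mathbb E\max_\iota Y_\iota^2\le C\log|I|/n\le C\ell^6.$$

Now $|\langle D,A\rangle|\le\max_\iota|Y_\iota|\,\|AD^\top\|_{\rm F}$. The first claim follows from Cauchy–Schwarz and $\mathbb E\|AD^\top\|_{\rm F}^2\le\|\mathbb EA^\top A\|_{\rm op}\|D\|_{\rm F}^2$. The second follows from $\|AD^\top\|_{\rm F}\le\|D\|_{\rm F}$. ■

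### A.4. The update along the trajectory

**Proposition 11** *Let the iteration be deep. Put $t'=t-L+1\ge0$, $W=W_{t'}$ and $\mathbb E'=\mathbb E[\,\cdot\,|\mathscr F_{t'}]$. Suppose that $\|W\|_{\rm F}\le R_0$, $\delta(W)\le\delta_0$ and $\|M_{t'-1}\|_{\rm F}\le e^{\ell^2}$. Then:*

*(a) $\|\mathbb E'O_t-\frac BNF(W)\|_{\rm F}\le C\delta(W)+N^{-c}$.*

*(b) $\mathbb E'\langle D,O_t\rangle^2\le\ell^C\|D\|_{\rm F}^2$ for $\mathscr F_{t'}$-measurable $D$.*

*(c) If $\mu=0$, then $\mathbb E'\big|\|O_t\|_{\rm F}^2-\min(B,m)\big|\le N^{1-c}$.*

*(d) If $1\le k<L$, then $\mathbb E'|\langle O_{t-k},O_t\rangle|\le CN(e^{-ck}+N^{-c})$.*

**Proof** Form $\bar M$ from batches $t',\dots,t$, with residuals evaluated at $W$. Each iterate in this window is within $C\eta LN^{-1/2}$ of $W$ in Frobenius norm, and is independent of the batch evaluated at it. With probability $1-O(N^{-10})$, all true and frozen residuals therefore differ by at most $\ell^CN^{-1/2}$.

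By (4), the bound $|\zeta|_2^\alpha\le\sum_i|\zeta_i|^\alpha$ and Markov's inequality,

$$\|M_t-\bar M\|_{\rm op}\le N^{-1/3},\qquad\|M_t\|_{\rm F}\le N^{1/\alpha+b/2}$$

with probability $1-N^{-c}$. Take $\beta\le b/2$ and $N^{-\beta}\le u<1$. On this event, $a^{-K}\|M_t\|_{\rm F}\le u$. By (5), Muon sends each singular value $\sigma$ of $M_t$ to a number $\varphi$ with

$$0\le1-\varphi\le u/\sqrt{u^2+\sigma^2}.\tag{14}$$

The map $\Phi_u$ sends $\sigma>0$ to $1-\frac2\pi\arctan(u/\sigma)-\frac2\pi\arctan(u\sigma)$. Both maps fix zero, and $\frac2\pi\arctan x\le x/\sqrt{1+x^2}$. Hence

$$(O_t-\Phi_u(M_t))^\top(O_t-\Phi_u(M_t))\preceq2Q_u(M_t).$$

By the resolvent identity, $\Phi_u$ and $Q_u$ are $C/u$-Lipschitz in operator norm. Proposition 9 therefore gives

$$\|\mathbb E'A_u^\top A_u\|_{\rm op}\le C(u^c+N^{-c}),\qquad A_u:=O_t-\Phi_u(\bar M).\tag{15}$$

We next check that Lemma 10 applies. Condition on everything except the noise of one sample in batch $t$. Its density is bounded, so $\|M_t\|_{\rm F}\ge N^{-10}$ with probability $1-O(N^{-10})$. Let $\mathbf c$ consist of the true weighted residuals divided by $\|M_t\|_{\rm F}$, and let $\mathcal N$ be the spectral map of $P^{\circ K}(\min(\sigma,1))$. Then

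$$O_t=\mathcal N\big(M[\mathbf c]+\mu^LM_{t'-1}/\|M_t\|_{\rm F}\big).$$

The map $\mathcal N$ is $e^{\ell^2}$-Lipschitz and $\mu^L\le e^{-c\ell^3}$. Dropping the last term thus changes $O_t$ by $O(N^{-4})$ in root mean square Frobenius norm. The entries of $\mathbf c$ and $\zeta$ meet the required bound by Markov's inequality.

Lemma 10 now gives (b). Together with (15) at $u=N^{-\beta}$, it gives $\|\mathbb E'A_u\|_{\rm F}\le N^{-c}$, and (a) follows from Proposition 9.

For (c), on the event where (14) holds,

$$0\le\min(B,m)-\|O_t\|_{\rm F}^2\le2\big(m\operatorname{Tr}Q_u(\bar M)\big)^{1/2}.$$

Take $u=N^{-\beta}$ and apply Proposition 9.

For (d), let $M^{\rm new}$ be the part of $\bar M$ with ages $j<k$. It is conditionally independent of $O_{t-k}$. By Lemma 10,

$$\mathbb E'|\langle O_{t-k},\Phi_u(M^{\rm new})\rangle|\le\ell^C\sqrt N.$$

Split $\bar M-M^{\rm new}$ according to whether $|z_i|>\mu^{-j(i)/2}$. The samples above this level form a matrix of expected rank at most $CN\mu^{\alpha k/2}$. The others form a matrix of expected operator norm at most $C\mu^{k/2}$, by (4) applied to each batch. The resolvent identity gives

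$$\mathbb E'\|\Phi_u(\bar M)-\Phi_u(M^{\rm new})\|_{\rm F}\le C\sqrt N\mu^{\alpha k/4}/u.$$

Combine these bounds with (15) and $\|O_{t-k}\|_{\rm F}\le\sqrt m$, taking $u=\max(\mu^{\alpha k/8},N^{-\beta})$. ■

### A.5. Proof of Theorem 2

**Proof** For (i), apply Proposition 11(a) with $\eta=0$. The buffer preceding the window has norm at most $e^{\ell^2}$ with probability $1-O(N^{-10})$, by Markov's inequality for the moment of order $\min(\alpha,1)$.

For (ii), put $\sigma_z^2=\mathbb Ez^2/(1-\mu^2)$. All estimates below hold in every moment norm, and $M-\bar M$ is negligible. By (4), $\|M\|_{\rm op}\le N^{o(1)}$. With $M_{<i}$ the partial sums of $\bar M$,

$$\|\bar M\|_{\rm F}^2=\sum_i\zeta_i^2\|X_i\|_{\rm F}^2/N^2+2\sum_i\zeta_i\langle X_i,M_{<i}\rangle/N.$$

Each term of the second sum is at most $N^{-1/2+o(1)}$, because $X_i$ is independent of $M_{<i}$. Also $\|X_i\|_{\rm F}^2/N^2=1+O(N^{-1/2})$. Rosenthal's inequality then gives $\|M\|_{\rm F}^2=B\sigma_z^2+O(N^{1/2+o(1)})$.

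By (5), $|a^{-K}P^{\circ K}(x)-x|\le a^Kx^2$. Since $a^K\le N^{1/2-b}$, the matrix $A=\sqrt Ba^{-K}O(M)-M/\sigma_z$ satisfies $\mathbb E\|A\|_{\rm op}^2\le N^{-c}$.

Capping the singular values of $M/\sigma_z$ at $N$ has negligible effect. So Lemma 10 gives $\|\mathbb EA\|_{\rm F}\le N^{-c}$, after decreasing $c$. Finally, $\mathbb EM=\frac{B}{N(1-\mu)}\mathbb E[zX]$. ■

## Appendix B. The objective and the learning curves

### B.1. Proof of Theorem 3

**Proof** We use the identity $\frac2\pi\int_0^\infty\frac{x^2}{s^2+x^2}ds=|x|$. The function $H$ is concave and $1$-Lipschitz, with $H(0)=0$. Hence $H(1)\|z\|_1\le|||z|||\le\|z\|_1$, and $|||\cdot|||$ is $1$-Lipschitz on $L^1$. Homogeneity follows by rescaling $s$.

It suffices to prove the triangle inequality for bounded variables. Let $z_1,\dots,z_B$ be independent copies of a bounded $z$, independent of the inputs. The nuclear norm of the corresponding $\bar M$ satisfies

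$$\frac1B\mathbb E\|\bar M\|_*=\frac2\pi\int_0^\infty\frac{1-\lambda q}{\gamma_2}\,d\lambda\longrightarrow\frac2\pi\int_0^\infty\theta(s(\lambda))\,d\lambda.$$

Here we used (10) and domination by $C\min(1,\lambda^{-2})$. Since $\kappa=H'(\theta)$, two applications of Fubini's theorem give

$$\int_0^\infty\theta(s(\lambda))\,d\lambda=\int_0^\infty(-\theta'(s))\,s\kappa(s)\,ds=\int_0^\infty H(\theta(s))\,ds.$$

Thus $|||z|||=\lim B^{-1}\mathbb E\|\bar M\|_*$. The matrix $\bar M$ is linear in the residuals, so the triangle inequality follows from that of the nuclear norm.

For atomless $z\in L^1$ and any $w\in L^1$,

$$\frac d{dh}|||z+hw|||\Big|_{h=0}=\frac2\pi\int_0^\infty\kappa(s)\,\mathbb E\frac{2s^2zw}{(s^2+z^2)^2}\,ds=\mathbb E[\psi(z)w].$$

To justify this, integrate in $h$ and use Fubini's theorem, noting that $\frac2\pi\int_0^\infty2s^2|x|(s^2+x^2)^{-2}ds\le1$. The resulting integrand is continuous at $h=0$ by dominated convergence. This proves (i).

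For $\gamma_1=\gamma_2=\gamma\le1$, we have $H(x)=x-\gamma x^2/2$ on $[0,1]$. Formula (1) follows from

$$\frac2\pi\int_0^\infty\frac{z^2z'^2}{(s^2+z^2)(s^2+z'^2)}\,ds=\frac{|z||z'|}{|z|+|z'|}.$$

For general $\gamma$, write $H(x)=H_1(\gamma x)/\gamma$, where $H_1(x)=\int_0^x(1-w)_+dw$. Substitute $s=\sqrt\gamma\,w$. Monotone convergence gives

$$\sqrt\gamma\,|||z|||\to\frac2\pi\int_0^\infty H_1(\|z\|_2^2/w^2)\,dw=\frac8{3\pi}\|z\|_2.\qquad■$$

### B.2. The limiting equation

**Lemma 12** *(a) Suppose that $(z_k,w_k)\to(z,w)$ in law, $z$ is atomless, and $\mathbb E|z_k|^\alpha+\mathbb Ew_k^2$ is bounded. Then $\mathbb E[\Psi_{z_k}(z_k)w_k]\to\mathbb E[\Psi_z(z)w]$.*

*(b) The functions $\mathscr D_1,\mathscr D_2$ are locally Lipschitz. Moreover, $\mathscr D_2(\rho,0)=0$ and $\mathscr D_2(\rho,r)>0$ for $r>0$.*

*(c) System (3) has a unique solution, and it is bounded on $[0,\infty)$.*

**Proof** (a) The functions $\theta_k$ converge pointwise to $\theta$. As in Lemma 8(a), $|\Psi_{z_k}(x)|\le C\log(2+|x|)$ for large $k$, and $\Psi_{z_k}\to\Psi_z$ pointwise by dominated convergence. Monotonicity makes the convergence locally uniform away from zero. The products therefore converge in law and are uniformly integrable.

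(b) Let a dot denote a unit directional derivative in $(\rho,r)$, on a bounded set. For fixed $f$ and $w\in\{1,\xi_1,\xi_2\}$, differentiating the noise density bounds the derivative of $\mathbb E[f(z)w]$ by $C\|f(z)\|_2$. It remains to control the variation of the function $\Psi_z$ itself.

If $\mu=0$ and $\gamma_2\le1$, this bound gives $|\dot\theta|\le C\sqrt{1-\theta}$. Since $1-\gamma_k\theta\ge1-\theta$, we get $|\dot\kappa|\le C$, and so $|\dot\Psi|\le C$.

Otherwise $s(\lambda)\ge s_0$, and $|\dot\theta|\le C$ on $[s_0,\infty)$. Differentiating $s\kappa(s)=\lambda$ gives

$$\Big|\frac{\dot s}s\Big|=\frac{A|\dot\theta|}{1+A|s\theta'(s)|},\qquad A=\frac12\sum_{k=1}^2\frac{\gamma_k}{1-\gamma_k\theta(s)}.$$

For large $s$, the quantity $A$ is bounded. On compact subsets of $[s_0,\infty)$, the quantity $|s\theta'(s)|$ is bounded below. Hence $|\dot s|\le Cs$, and (6) gives $|\dot\Psi|\le C|\Psi|$.

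The sign of $\mathscr D_2$ follows because $\Psi_z(z)$ is strictly increasing in $\xi_2$ when $r>0$, and independent of $\xi_2$ when $r=0$.

(c) Existence follows from Peano's theorem in the variables $(\rho,r^2)$. If $\eta\mathscr V=0$, then $|\mathscr D_2|\le Cr$ locally, so $r$ is either always zero or always positive. In both cases $r'=-\mathscr D_2$, and (b) gives uniqueness.

If $\eta\mathscr V>0$, then $r>0$ for $\tau>0$, and $r'=-\mathscr D_2+\eta\mathscr V/(2r)$. The last term decreases in $r$. Gronwall's inequality for the squared distance between two solutions again gives uniqueness.

Finally, $\Psi_{hz}(hx)=\Psi_z(x)$ for $h>0$. By (a), as $|(\rho,r)|\to\infty$,

$$\frac{\rho\mathscr D_1+r\mathscr D_2}{|(\rho,r)|}\to\mathbb E[\Psi_{\xi_1}(\xi_1)\xi_1]>0.$$

So $\rho^2+r^2$ decreases whenever it is large. ■

### B.3. Proof of Theorem 5

**Proof** Choose $R_0$ larger than the supremum of $|(\rho,r)|$ along the solution of (3). Stop at the first time $t_*$ when

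$$\|W_t\|_{\rm F}>R_0,\qquad\delta(W_t)>\delta_0,\qquad\text{or}\qquad\|M_{t-1}\|_{\rm F}>e^{\ell^2}.$$

For fixed $\eta$ there are $O(N)$ steps. The third cause of stopping has probability $o(1)$ by Markov's inequality. Any $L$ consecutive steps move $W$ by $o(1)$ in Frobenius norm, so the first window can be ignored.

Put $\Delta_t=(O_t-\mathbb E[O_t|\mathscr F_{t'}])1_{\{t'<t_*\}}$. Along each residue class modulo $L$, these are martingale differences of operator norm at most two. The matrix Azuma inequality [17] bounds a sum of $k$ such differences by $C\sqrt{k\ell}$ with probability $1-N^{-10}$. Hence all partial sums of $\eta\Delta_t/N$ have operator norm $o(1)$ with high probability.

Lemma 8 gives $\|F(W)\|_{\rm op}\le C\delta(W)$. By Proposition 11(a) and Gronwall's inequality, $\delta(W_t)\to0$ in probability, uniformly for $t\le t_*$ within the horizon.

Given $x_{\rm in}$, the pair $(\langle W,X\rangle,\langle W^\star,X\rangle)$ is Gaussian. The entries of its covariance have variance $O(\delta(W)^2)$. Along any sequence with $\delta(W)\to0$ and convergent $(\rho,r)$, the pair therefore converges in law to $(\rho\xi_1+r\xi_2,\xi_1)$. Lemma 12(a) gives, uniformly for $\|W\|_{\rm F}\le R_0$ as $\delta(W)\to0$,

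$$\langle W^\star,F(W)\rangle=\mathscr D_1+o(1),\qquad\langle W,F(W)\rangle=\rho\mathscr D_1+r\mathscr D_2+o(1).$$

The exact increments are $\rho_{t+1}-\rho_t=-\frac\eta N\langle W^\star,O_t\rangle$ and

$$\|W_{t+1}\|_{\rm F}^2-\|W_t\|_{\rm F}^2=-\frac{2\eta}N\langle W_{t'},O_t\rangle+\frac{\eta^2}{N^2}\Big(\|O_t\|_{\rm F}^2+2\sum_{k=1}^{L-1}\langle O_{t-k},O_t\rangle\Big).\tag{16}$$

By Proposition 11(b) and Doob's inequality on each residue class, the $\Delta_t$ contribute $o(1)$ in probability to the partial sums of the two linear terms.

If $\mu=0$, Proposition 11(c) shows that the last terms of (16) sum to $\eta\mathscr V\tau_t+o(1)$. For general $\mu$, Proposition 11(d) bounds the expected sum of their absolute values by $CT\eta$ for large $N$, with $C$ independent of $\eta\le1$.

Thus, in the limit specified in each part, the stopped process $(\rho_t,r_t^2)$ satisfies the integral form of (3) up to an error tending uniformly to zero in probability. The vector field is continuous and bounded on the stopped region. The Arzelà–Ascoli theorem and uniqueness give convergence to the solution of (3). By the choice of $R_0$, the probability of stopping before the horizon tends to zero. ■

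## Appendix C. Separation of Muon and SGD

### C.1. Proof of Theorem 6

**Proof** Write $\xi=\xi_1$ and $y=g(\xi)+\epsilon$. We first show that some odd power of $g$ correlates with $\xi$. Powers of a polynomial link were used for a similar purpose in [11].

Let $\mathsf M=\max(|g(\xi)|,|g(-\xi)|)$. Factoring a difference of odd powers gives

$$2\,\mathbb E[\xi g(\xi)^{2j+1}]=\mathbb E\big[\xi\,(g(\xi)-g(-\xi))\,S_j\big],\qquad\tfrac12\mathsf M^{2j}\le S_j\le(2j+1)\mathsf M^{2j}.$$

The polynomial $\xi(g(\xi)-g(-\xi))$ is even and nonzero, so it has one sign outside a compact interval. That interval contributes at most $C(2j+1)C^{2j}$. Since $\mathsf M$ is unbounded, the contribution of its complement grows faster than any exponential in $j$. The expectation is therefore nonzero for large $j$.

Let $j_0$ be the first index at which it is nonzero. By symmetry of $\epsilon$ and the binomial theorem, $j_0$ is also the first index with $\mathbb E[\xi y^{2j+1}]\ne0$. A finite geometric expansion gives

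$$h(s):=\mathbb E\frac{\xi y}{s^2+y^2}=(-1)^{j_0}s^{-2j_0-2}\,\mathbb E[\xi y^{2j_0+1}]+O(s^{-2j_0-4}).$$

So $h$ has one strict sign on some interval $[s_1,\infty)$. Define

$$\gamma_0=\Big(\mathbb E\frac{y^2}{s_1^2+y^2}\Big)^{-1}.$$

At $(\rho,r)=(0,0)$, the residual is $-y$, and $\gamma_2\theta(s_1)\ge\gamma_2/(\gamma_0(1-\mu^2))\ge1$. Hence $s(\lambda)>s_1$ for all $\lambda>0$. By (6),

$$\mathscr D_1(0,0)=-\frac2\pi\sum_{j\ge0}\mu^{-j}\int_0^\infty h(\mu^{-j}s(\lambda))\,d\lambda\ne0,$$

since all terms have the same strict sign. Only $j=0$ occurs if $\mu=0$.

Now consider (3) with $\mathscr V=0$. By Lemma 12, its trajectory is bounded and $r'=-\mathscr D_2<0$ whenever $r>0$. Compactness forces $r(\tau)\to0$.

By continuity, $\mathscr D_1$ has one sign and is bounded away from zero on a box $|\rho|\le\rho_*$, $r\le r_*$. Once $r\le r_*$, the trajectory leaves this box in finite time and cannot return. Thus $|\rho(\tau)|\ge\rho_*$ eventually, and $|\rho|/\sqrt{\rho^2+r^2}\to1$.

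Choose $T$ at which this ratio exceeds $1-\nu/2$. Then choose $\eta$ by Theorem 5(ii), and set $C_\nu=T/\eta$. ■

### C.2. Proof of Theorem 7

**Proof** Write $W^\star=V/\sqrt N$ and $\varrho=|x_{\rm in}|/\sqrt N$. Then $\langle W^\star,X\rangle=\varrho\xi_V$, where $\xi_V$ is standard Gaussian given $x_{\rm in}$. We use the multiplication formula

$$\mathrm{He}_k(\varrho\xi)=\sum_{0\le j\le k/2}\frac{k!}{2^jj!(k-2j)!}\,\varrho^{k-2j}(\varrho^2-1)^j\,\mathrm{He}_{k-2j}(\xi),\tag{17}$$

together with $\varrho^2-1=O(N^{-1/2})$ in every moment norm.

(i) Only the term of (17) that is linear in $\xi$ contributes to the least-squares solution $W_{\rm LS}=\mathbb E[yX]$. Thus

$$W_{\rm LS}=k!!\;\mathbb E\big[\varrho^2(\varrho^2-1)^{(k-1)/2}\big]\,W^\star,\qquad\|W_{\rm LS}\|_{\rm F}^2\le CN^{-(k-1)/2}.$$

With the normalization of Section 3.1, $G_s=W_s-W_{\rm LS}+\Xi_s$, where the $\Xi_s$ are martingale differences. The SGD recursion is linear with scalar coefficients. Therefore $W_t=\sum_{s<t}c_s(W_{\rm LS}-\Xi_s)$ for deterministic numbers $c_s$.

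Put $\sigma_s^2=\mathbb Ez_{W_s}^2\ge1$. Given $W_s$, the residual is a Gaussian polynomial of bounded degree, so its $L^4$ and $L^2$ norms are comparable. Also $\|X\|_{\rm F}^2/N^2\to1$ in $L^2$. For large $N$, these facts give

$$\mathbb E\langle\Xi_s,W^\star\rangle^2\le C\sigma_s^2/B,\qquad\mathbb E\|\Xi_s\|_{\rm F}^2\ge N^2\sigma_s^2/(2B).$$

By orthogonality of martingale differences and Cauchy–Schwarz,

$$\mathbb E\langle W_t,W^\star\rangle^2\le\Big(t\|W_{\rm LS}\|_{\rm F}^2+\frac CB\Big)\sum_sc_s^2\sigma_s^2,\qquad\mathbb E\|W_t\|_{\rm F}^2\ge\frac{N^2}{2B}\sum_sc_s^2\sigma_s^2.$$

This proves (i).

(ii) We use the standard argument from nearly orthogonal targets, as in [5]. The trace of a Haar orthogonal matrix is sub-Gaussian with constant variance proxy. So there are $e^{cN}$ orthogonal matrices with pairwise $|\operatorname{Tr}V^\top V'|\le\sqrt N$.

For such a pair, the conditional correlation of $\xi_V$ and $\xi_{V'}$ is $x_{\rm in}^\top V^\top V'x_{\rm in}/|x_{\rm in}|^2$. This is $O(N^{-1/2})$ in every moment norm. Put $g_V=\mathrm{He}_k(\varrho\xi_V)$. By (17) and Hermite orthogonality,

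$$\mathbb Eg_V^2\le C',\qquad|\mathbb Eg_Vg_{V'}|\le C\sum_jN^{-j}N^{-(k-2j)/2}\le C'N^{-k/2}.$$

Suppose that a query has absolute correlation above the tolerance $\varsigma$ with $Q$ of these targets. Summing them with the appropriate signs gives

$$Q^2\varsigma^2\le C'Q+C'Q^2N^{-k/2}.$$

If $\varsigma^2\ge2C'N^{-k/2}$, this implies $Q\le N^{k/2}$. Answering zero therefore excludes at most $N^{k/2}$ teachers per query.

The same inequality, applied to the teacher matrices, shows that for large $N$ one output has absolute cosine at least $1/2$ with at most eight of them. The algorithm must exclude all the others. It therefore needs $e^{cN}$ queries, after decreasing $c$. ■
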